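# LTL Fairness Formulas to Deterministic Emerson-Lei Automata: Tight State Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller and Sickert translate the fairness fragment of linear temporal logic (LTL) to deterministic Emerson-Lei automata by buffering recent letters. We determine how far this construction can be improved in the worst case. Consider formulas $\mathbf{FG}\psi$ in negation normal form, over arbitrarily many propositions, whose syntax tree has at most $n\ge5$ nodes. The worst-case number of states is exactly $2^{n-5}$ if $\psi$ may use $\mathbf X$, or $\mathbf G$ and $\mathbf X$. It is $(n/\log n)^n\,2^{\pm O(n)}$ for $\mathbf F$ and $\mathbf X$, it is $2^{\Theta(n^2)}$ for $\mathbf F$, $\mathbf G$ and $\mathbf X$, and it is doubly exponential once $\mathbf U$ or $\mathbf R$ is allowed. The lower bounds hold for acceptance conditions of any size, even on history-deterministic automata. The upper bounds are achieved by deterministic parity automata. On the family behind the $2^{\Omega(n^2)}$ bound, the buffer has exactly the minimal number of states. A variant of this family has Emerson-Lei automata with $O(n)$ states, but needs $2^{\Omega(n^2)}$ states under Streett or parity acceptance.

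## 1 Introduction

Probabilistic model checking and reactive synthesis commonly rely on deterministic $\omega$-automata, and their cost grows with the number of states. Emerson-Lei acceptance offers a way to save states, because an arbitrary Boolean condition on the recurring transitions can do some of their work. Müller and Sickert [14] exploit this for the fairness fragment of LTL. Without $\mathbf X$ their automaton has a single state. With $\mathbf X$ it stores a buffer of recent letters, which has up to $2^{kd}$ states for $k$ propositions and $\mathbf X$-depth $d$. For a formula of length $n$ this can be $2^{\Theta(n^2)}$.

They suggest two directions for improvement: a dynamic allocation of the history, and support for further fragments. In this work we determine what either can achieve in the worst case. The answer depends on which operators are nested inside the fairness formula.

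**Related Work.** The $\mathbf X$-free case and the normal form used in [14] go back to earlier work, see [9, 11]. Esparza, Křetínský and Sickert [5] use derivatives to translate $\mathbf{GF}$ of a cosafety formula and $\mathbf{FG}$ of a safety formula, with a doubly exponential bound. For the former class, Weinhuber et al. [18] obtain singly exponential good-for-MDP automata, which are nondeterministic. Our history is a many-valued version of the derivative construction. We combine it with breakpoints [13], latest appearance records [7], Zielonka trees [20, 3], and a count of mind changes in the spirit of Gottlob [6].

Lower bounds for LTL and its fragments [2, 10] usually count residual languages, but a fairness formula has only one residual. The bounds for Streett and parity automata in [12] use closure of accepting loops under union, which fails for Emerson-Lei conditions. Yan [19] handles Muller acceptance by splicing runs inside one accepting loop. We splice inside a chain of loops. Such chains appear in Wagner's hierarchy [17], and languages read inside accepting components are central to the canonical automata of [1, 4]. We know of no earlier superexponential lower bound for the fairness fragment of [14] under unrestricted acceptance.

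**Contribution.** Let $\mathcal X\subseteq\{\mathbf F,\mathbf G,\mathbf X,\mathbf U,\mathbf R\}$. Consider the formulas $\mathbf{FG}\psi$ in negation normal form, with at most $n$ nodes and any number of propositions, in which $\psi$ uses only temporal operators from $\mathcal X$. Let $\mathrm{st}_{\mathcal X}(n)$ be the least number of states that suffices for a deterministic transition-based Emerson-Lei automaton for each of them.

**Theorem 1.** *For $n\ge5$:*

| Operators $\mathcal X$ | $\mathrm{st}_{\mathcal X}(n)$ |
|---|---|
| a subset of $\{\mathbf F,\mathbf G\}$ | $1$ (known [14]) |
| $\{\mathbf X\}$ or $\{\mathbf G,\mathbf X\}$ | $2^{n-5}$ |
| $\{\mathbf F,\mathbf X\}$ | $(n/\log n)^n\cdot2^{\pm O(n)}$ |
| $\{\mathbf F,\mathbf G,\mathbf X\}$ | $2^{\Theta(n^2)}$ |
| any set containing $\mathbf U$ or $\mathbf R$ | $2^{2^{\Theta(n)}}$ |

*The lower bounds also hold for history-deterministic automata. Outside the first row, the upper bounds are achieved by deterministic parity automata.*

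By complementation, the table also describes deterministic automata for $\mathbf{GF}\psi$, with $\mathbf F,\mathbf G$ and $\mathbf U,\mathbf R$ exchanged.

The fourth row shows that the quadratic exponent of the buffer is unavoidable for the whole fairness fragment. The second and third rows give smaller automata for each proper subfragment with $\mathbf X$. We also show that the state counts reported for the history benchmark of [14] are optimal, and that individual formulas can gain a factor $2^{\Omega(n^2)}$ from Emerson-Lei acceptance.

## 2 Preliminaries

### 2.1 Linear Temporal Logic

Formulas are built from $\mathbf{tt}$, $\mathbf{ff}$ and literals by $\wedge,\vee,\mathbf X,\mathbf F,\mathbf G,\mathbf U,\mathbf R$, with the standard semantics. The *length* of a formula is the number of nodes of its syntax tree, where a literal is one node. Except in Section 4.5, a subformula is a node of this tree. Letters are sets of propositions. For a word $w$, we write $w[i]$ for the letter at position $i\ge0$ and $w_i$ for the suffix starting there.

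### 2.2 Fragments of LTL

$LTL(\mathcal X)$ consists of the formulas whose temporal operators belong to $\mathcal X$. The *fairness fragment* consists of $\mathbf{FG}\psi$ and $\mathbf{GF}\psi$ for $\psi\in LTL(\mathbf F,\mathbf G,\mathbf X)$.

Fix a formula of $LTL(\mathbf F,\mathbf G,\mathbf X)$. Call its subformulas $\mathbf F\chi$ and $\mathbf G\chi$ *modal*. Their *children* are the maximal modal subformulas of $\chi$. For a set $C$ of modal subformulas, $\chi[C]$ is obtained by replacing each maximal modal subformula of $\chi$ by $\mathbf{tt}$ if it lies in $C$, and by $\mathbf{ff}$ otherwise. This formula is monotone in $C$. Let $C(w)$ be the set of modal subformulas that hold on almost all suffixes of $w$. The following is folklore.

**Lemma 1.** *For every subformula $\chi$ and almost all $i$, we have $w_i\models\chi$ iff $w_i\models\chi[C(w)]$. Moreover, $\mathbf F\chi\in C(w)$ iff $w\models\mathbf{GF}\chi[C(w)]$, and $\mathbf G\chi\in C(w)$ iff $w\models\mathbf{FG}\chi[C(w)]$.*

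*Proof.* The truth value of a modal subformula changes at most once along the suffixes of $w$. This gives the first claim, and the others follow from it. ∎

### 2.3 Emerson-Lei Automata

A transition-based Emerson-Lei automaton (TELA) is a finite automaton with a Boolean acceptance condition over atoms $\mathit{Inf}(P)$ and $\mathit{Fin}(P)$, where $P$ is a set of transitions. The condition is evaluated on the set $\inf(\rho)$ of transitions that recur in a run $\rho$. We put no bound on its size. A parity automaton accepts if the largest recurring priority is even.

A TELA is *history-deterministic* [8] if it has a *resolver*: a strategy that builds a run letter by letter, and builds an accepting run on every word of the language. Deterministic automata are a special case.

An *accepting loop* is a set $\inf(\rho)$ for an accepting run $\rho$. It is reachable and strongly connected. Hence any finite paths inside it, finitely many in number, can be traversed infinitely often by an accepting run with the same set of recurring transitions.

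We use two published results.

- Let $\mathcal F$ be a Muller condition on an alphabet $\Gamma$. Its *Zielonka tree* has root $\Gamma$, and the successors of a node $S$ are the maximal nonempty subsets of $S$ with the opposite acceptance status. The condition is recognised by a deterministic parity automaton with one state per leaf and as many priorities as there are nodes on a longest branch [20, 3].
- Every LTL formula of length $n$ has a deterministic parity automaton with $2^{2^{O(n)}}$ states [16, 15].

## 3 Construction

Consider $\mathbf{FG}((\neg a_1\wedge\dots\wedge\neg a_k)\vee\mathbf X^d b)$. The buffer of [14] stores $k$ bits for each of the last $d$ positions. One bit per position suffices, telling whether it still waits for $b$. We generalise this observation to truth *degrees*, which will later let one history serve several hypotheses about $C(w)$.

### 3.1 Graded History

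Let $D=\{0,\dots,h\}$. A *clamp* is a map $y\mapsto\max(\alpha,\min(\beta,y))$ with $\alpha\le\beta$ in $D$. Clamps are closed under composition and, being monotone, commute with $\min$ and $\max$.

Let $T$ be a $\min$/$\max$-term in which each of $m\ge1$ variables occurs once. Let $\mathcal R(T)$ be the set of functions $D^m\to D$ obtained from $T$ by applying a clamp to each variable. A clamp applied to any subterm can be pushed down to the variables. So $\mathcal R(T)$ contains every term that arises from $T$ by attaching constant subterms with $\min$ or $\max$.

**Lemma 2.** *At most $(h+1)^m$ functions $r\in\mathcal R(T)$ satisfy $r(\mathbf 0)=0$.*

*Proof.* Call the least and greatest value of a subterm its *bottom* and *top*, and their difference its *width*. Every $r\in\mathcal R(T)$ has a representation in which the two arguments of each $\max$ have the same bottom, and the two arguments of each $\min$ have the same top. Indeed, if $r=\max(r_1,r_2)$, replace each $r_i$ by $\max(r(\mathbf 0),r_i)$ and recurse. The case of $\min$ is dual.

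In such a representation the width of a node is the larger of the widths of its arguments. Thus the widths of the $m$ leaves determine all widths. Each argument shares its bottom (below $\max$) or its top (below $\min$) with its parent. Starting from bottom $0$ at the root, we therefore recover all bottoms and tops, and with them the clamps. Each leaf has $h+1$ possible widths. ∎

Now let $\chi$ be built from leaves by $\wedge,\vee,\mathbf X$. An input $\nu_0\nu_1\dots$ assigns a degree in $D$ to each leaf at each step. Put $\mathrm{val}_i(\ell)=\nu_i(\ell)$ for a leaf $\ell$, read $\wedge$ as $\min$ and $\vee$ as $\max$, and put $\mathrm{val}_i(\mathbf X\eta)=\mathrm{val}_{i+1}(\eta)$.

**Lemma 3 (Graded History).** *If $\chi$ contains $x$ operators $\mathbf X$, there is a deterministic transducer with at most $(h+1)^x$ states whose outputs $o_0o_1\dots$ satisfy $\limsup o_i=\limsup\mathrm{val}_i(\chi)$ on every input.*

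*Proof.* An $\mathbf X$-subformula has *level* $t$ if it lies below exactly $t-1$ other operators $\mathbf X$. Let $d$ be the largest level, or $0$ if there is none, and let $x_t$ count the subformulas of level $t$. Form $T_t$ from $\chi$ by treating these as variables, erasing the remaining operators $\mathbf X$, and deleting all subterms without variables.

A state is a tuple $(r_1,\dots,r_d)$ with $r_t\in\mathcal R(T_t)$ and $r_t(\mathbf 0)=0$. Initially all $r_t$ are constantly $0$. By Lemma 2 there are at most $\prod_t(h+1)^{x_t}=(h+1)^x$ states.

Let $r_0$ be the single variable $\mathbf X\chi$. On input $\nu$, for $0\le t\le d$, obtain $\tilde r_{t+1}$ from $r_t$ as follows. Replace each variable $\mathbf X\eta$ by $\eta$, and evaluate by $\nu$ the leaves of $\eta$ that are not below an $\mathbf X$. Then $\tilde r_t\in\mathcal R(T_t)$ for $t\le d$, and $\tilde r_{d+1}$ is a constant. The output is $\max_t\tilde r_t(\mathbf 0)$.

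For $t\le d$, put $\gamma=\tilde r_t(\mathbf 0)$. The new component $r_t$ is obtained from a fixed representation of $\tilde r_t$ by lowering all constants $\le\gamma$ to $0$. Lowering is a monotone map that fixes $0$, so $r_t(\mathbf 0)=0$. Distributing $\max(\gamma,\cdot)$ over both terms shows that $\tilde r_t=\max(\gamma,r_t)$.

For correctness, fix a position $i$. Let $\gamma_{i,t}$ be the number $\tilde r_t(\mathbf 0)$ computed at step $i+t-1$, and let $r_{i,t}$ be the component $r_t$ stored at that step. Induction on $t\le d$ gives
$$\mathrm{val}_i(\chi)=\max(\gamma_{i,1},\dots,\gamma_{i,t},r_{i,t}),$$
where each variable $\mathbf X\eta$ of $r_{i,t}$ takes the value $\mathrm{val}_{i+t}(\eta)$. Hence $\mathrm{val}_i(\chi)=\max_{t\le d+1}\gamma_{i,t}$. For $i\ge d$ we also have $o_i=\max_{t\le d+1}\gamma_{i-t+1,t}$. The two upper limits therefore agree. ∎

For $h=1$ this gives a deterministic Büchi automaton with at most $2^x$ states for $\mathbf{GF}\chi$, where $\chi\in LTL(\mathbf X)$. By products and complements, a Boolean combination of formulas $\mathbf{GF}\chi$ and $\mathbf{FG}\chi$ of this kind needs at most $2^x$ states, where $x$ counts all its operators $\mathbf X$. The acceptance condition has one atom per such formula, as in [14].

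### 3.2 Next and Globally

We next detect $C(w)$ when all modal subformulas are of the same type.

**Lemma 4.** *Let $\psi\in LTL(\mathbf F,\mathbf X)$ contain $x$ operators $\mathbf X$, and $f'$ operators $\mathbf F$ that lie below another $\mathbf F$. There is a deterministic transition system with at most $2^{x+f'}$ states, whose transitions "fire" modal subformulas, such that $v$ fires infinitely often on $w$ iff $v\in C(w)$.*

*Proof.* Keep a one-bit flag for each modal subformula that is a child of another. For each $v=\mathbf F\chi$, run the transducer of Lemma 3 for $\chi$ with $h=1$. Its leaves are literals and constants, evaluated on the current letter, and the children of $v$, evaluated by their current flags. We let $v$ fire when this transducer outputs $1$. The flag of a child $u$ of $v$ is then set if $u$ fires, cleared if $v$ fires and $u$ does not, and otherwise unchanged. Each $\mathbf X$ belongs to at most one transducer, which gives the state bound.

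We argue by induction from the innermost subformulas, using monotonicity and Lemma 1.

If $v$ fires infinitely often, the flags of its children outside $C(w)$ are eventually always clear. Hence $\chi[C(w)]$ holds infinitely often, and $v\in C(w)$.

If $v$ fires finitely often, the flags of its children in $C(w)$ are eventually always set. Since $\mathrm{val}_i(\chi)=0$ for almost all $i$, the formula $\chi[C(w)]$ holds only finitely often, and $v\notin C(w)$. ∎

**Theorem 2.** *If $\psi\in LTL(\mathbf G,\mathbf X)$ contains $x$ operators $\mathbf X$ and $g$ operators $\mathbf G$, then $\mathbf{FG}\psi$ has a deterministic co-Büchi automaton with at most $2^{x+g}$ states.*

*Proof.* Let $\bar\psi\in LTL(\mathbf F,\mathbf X)$ be the negation normal form of $\neg\psi$. Apply Lemma 4 to $\mathbf F\bar\psi$, and accept iff the root fires finitely often. ∎

### 3.3 Next and Finally

For $\psi\in LTL(\mathbf F,\mathbf X)$, the automaton for $\mathbf{FG}\psi$ must check $\psi[C(w)]$ without ever learning $C(w)$. It keeps a chain of candidates and checks all of them in one graded history.

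**Theorem 3.** *If $\psi\in LTL(\mathbf F,\mathbf X)$ contains $x$ operators $\mathbf X$ and $f$ operators $\mathbf F$, then $\mathbf{FG}\psi$ has a deterministic parity automaton with at most $2^{x+f}\,f!\,(f+2)^x$ states and $2f+2$ priorities.*

*Proof.* Run the system of Lemma 4, and keep the modal subformulas of $\psi$ in a list with places $1,\dots,f$. At each step, move those that fire to the front, otherwise preserving the order. Let $\theta$ be the largest place, before the move, of a subformula that fires, or $0$ if none fires.

Put $m=|C(w)|$. Eventually the first $m$ places always hold the members of $C(w)$. From then on $\theta\le m$, and if $m>0$ the subformula at place $m$ stays there until it fires. Thus $\limsup\theta=m$.

In parallel, run Lemma 3 with $h=f+1$ on the negation normal form of $\neg\psi$, treating the negations of the maximal modal subformulas of $\psi$ as leaves. A literal or constant has degree $f+1$ if true and $0$ if false. The negation of $v$ has the current place of $v$ as its degree. Eventually this degree exceeds $m$ iff $v\notin C(w)$.

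Comparison with $m$ commutes with $\min$ and $\max$. So for almost all $i$ we have $\mathrm{val}_i>m$ iff $w_i\not\models\psi[C(w)]$. By Lemmas 1 and 3, $w\models\mathbf{FG}\psi$ iff the outputs satisfy $\limsup o\le m$.

Give each transition the priority $\max(2\theta,2o-1)$. The largest recurring priority is $\max(2m,\,2\limsup o-1)$, which is even iff $\limsup o\le m$. ∎

### 3.4 The Full Fairness Fragment

The buffer of [14] already gives a TELA with $2^{O(n^2)}$ states. Its acceptance condition comes from a normal form that can be exponentially long. Within the same asymptotic state bound, linearly many priorities suffice.

**Theorem 4.** *A fairness formula with $k$ propositions, $\mathbf X$-depth $d$ and $f$ modal subformulas has a deterministic parity automaton with at most $2^{kd+2f^2}$ states and $2f+1$ priorities.*

*Proof.* Store the last $d$ letters, so that each transition exhibits a *window* of $d+1$ letters. For a nonempty set $S$ of windows, define $C(S)$ from the inside out: $\mathbf F\chi\in C(S)$ iff some window of $S$ satisfies $\chi[C(S)]$, and $\mathbf G\chi\in C(S)$ iff all do. If $S$ is the set of recurring windows of $w$, then $C(S)=C(w)$ by Lemma 1. The formula is thus the Muller condition "the root belongs to $C(S)$". We bound its Zielonka tree.

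If $C(S)=C(S')$, induction shows that $C(S\cup S')=C(S)$. By maximality, distinct successors of a node have distinct sets $C$. So a node has at most $2^f$ successors.

Let $f_v$ count the modal subformulas of $v$, including $v$. We claim that along a chain $S_0\supseteq S_1\supseteq\cdots$, the subformula $v$ enters $C(S_i)$ at most $f_v$ times and leaves it at most $f_v$ times. If $v=\mathbf F\chi$ enters at step $i+1$, some window of $S_{i+1}$ satisfies $\chi[C(S_{i+1})]$ but not $\chi[C(S_i)]$. By monotonicity, a child of $v$ enters at the same step. By induction, $v$ enters at most $f_v-1$ times, and so it leaves at most $f_v$ times. The case $\mathbf G\chi$ is dual.

Applied to the root, the claim shows that branches have at most $2f$ edges. The tree has at most $2^{2f^2}$ leaves, and we compose its parity automaton with the buffer. ∎

## 4 Lower Bounds

### 4.1 Nested Loops

An Emerson-Lei condition cannot tell apart two runs with the same recurring transitions. We use this for several nested loops at once, so that one state must carry the information needed by all of them.

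**Definition 1.** Let $L$ be a language and $M$ a nonempty set of nonempty finite words, called *blocks*. An infinite word is *$M$-full* if its recurring letters are exactly the letters that occur in blocks. The set $M$ is *safe* if every $M$-full word in $uM^\omega$, for any finite word $u$, belongs to $L$. A finite word is *fatal for $M$* if no $M$-full word of $L$ contains it infinitely often as a factor.

**Lemma 5.** *Fix a history-deterministic TELA for $L$ with a resolver, and safe sets $M_1\subseteq\dots\subseteq M_k$. There are a finite word $u$ and accepting loops $T_1,\dots,T_k$ such that, for each $j$:*

1. *the labels in $T_j$ are exactly the letters occurring in $M_j$;*
2. *after reading $u$, the resolver reads every word of $M_j^*$ inside $T_j$.*

*Proof.* Let $T_j(u)$ be the set of transitions that the resolver uses, after reading $u$, on words of $M_j^*$. For $v\in M_j^*$ we have $T_j(uv)\subseteq T_j(u)$.

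Let $u_{k+1}$ be empty. For $j=k,\dots,1$, choose $u_j\in u_{j+1}M_j^*$ with $T_j(u_j)$ of minimal size, and call this set $T_j$. It satisfies (1). By minimality, $T_j(u_jv)=T_j$ for all $v\in M_j^*$. We can therefore extend $u_j$ by blocks of $M_j$ to an infinite word on which the resolver's recurring transitions are exactly $T_j$. This word is $M_j$-full and so lies in $L$. Thus $T_j$ is an accepting loop.

Put $u=u_1$. The sets are nested, so $u\in u_jM_j^*$ for every $j$, which gives (2). ∎

**Lemma 6.** *Let $M_1\subseteq\dots\subseteq M_k$ be safe for $L$, and let $P$ be a set of finite words. Suppose that any two distinct members of $P$ can be named $p,p'$ so that, for some $j$ and some word $s$:*

- *$p$ is a prefix of a block of $M_j$,*
- *$p's\in M_j$, and*
- *$ps$ is fatal for $M_j$.*

*Then every history-deterministic TELA for $L$ has at least $|P|$ states.*

*Proof.* Take $u$ and the loops from Lemma 5. Suppose the resolver reaches the same state $q$ on $up$ and on $up'$. Then $T_j$ contains a path labelled $p$ into $q$ and a path labelled $s$ out of $q$. Some accepting run with recurring transitions $T_j$ traverses their concatenation infinitely often. Its word is $M_j$-full and lies in $L$, which contradicts fatality. ∎

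### 4.2 Fairness-LTL

Nested $\mathbf F$ and $\mathbf G$ let us select one of $k$ channels with a formula of linear length. For a tuple of literals $\ell=(\ell_1,\dots,\ell_k)$, define
$$\mu_1(\ell)=\ell_1,\qquad \mu_j(\ell)=(\mathbf Fc_j\wedge\ell_j)\vee(\mathbf G\neg c_j\wedge\mu_{j-1}(\ell)).$$
Let $\mathrm{sel}(w)$ be the largest $j\ge2$ such that $c_j$ recurs in $w$, or $1$ if there is none. On almost all suffixes of $w$, the formula $\mu_k(\ell)$ agrees with $\ell_{\mathrm{sel}(w)}$. For $k,d\ge1$ put
$$\Phi_{k,d}=\mathbf{FG}\big(\mu_k(\neg a_1,\dots,\neg a_k)\vee\mathbf X^d\mu_k(b_1,\dots,b_k)\big).$$
This formula has length $16k+d-11$, and
$$w\models\Phi_{k,d}\iff w\models\mathbf{FG}(\neg a_j\vee\mathbf X^db_j)\quad\text{for }j=\mathrm{sel}(w).\tag{$*$}$$
Only one channel matters on any given word. Nevertheless, an automaton must buffer all of them simultaneously.

**Theorem 5.** *The minimal number of states of a TELA for $\Phi_{k,d}$, deterministic or history-deterministic, is exactly $2^{kd}$.*

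*Proof.* By $(*)$, the formula is a Boolean combination of the formulas $\mathbf{GF}c_j$ and $\mathbf{FG}(\neg a_j\vee\mathbf X^db_j)$. On this normal form, the construction of [14] stores the last $d$ values of each $a_j$ and has $2^{kd}$ states.

For the lower bound, let $\Sigma_j$ be the set of letters containing no $c_i$ with $i>j$. Let $M_j$ consist of the words $z\in\Sigma_j^{2d}$ such that, for all $i$ and all $t<d$,
$$a_i\notin z[t+d]\qquad\text{and}\qquad a_i\in z[t]\Rightarrow b_i\in z[t+d].$$
These sets are nested. Every letter of $\Sigma_j$ starts a block of $M_j$, so $M_j$-full words have $\mathrm{sel}(w)=j$. By $(*)$, each $M_j$ is safe.

Let $P$ consist of the $2^{kd}$ words of length $d$ over subsets of $\{a_1,\dots,a_k\}$. Write $\hat p$ for $p$ with each $a_i$ renamed to $b_i$. Then $p\hat p\in M_1$. Two distinct members of $P$ can be named so that $a_j\in p[t]\setminus p'[t]$ for some $j$ and $t$. With $s=\widehat{p'}$, the word $ps$ violates $\neg a_j\vee\mathbf X^db_j$ at position $t$, and so is fatal for $M_j$. Lemma 6 applies. ∎

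Without nested $\mathbf G$, a fixed position can still force the automaton to remember one of $k+1$ values. Put
$$\Psi_{k,d}=\mathbf{FG}\Big(\bigwedge_{i=1}^k(\neg a_i\vee\mathbf Fc_i)\ \vee\ \mathbf X^db\Big),$$
a formula of length $5k+d+3$.

**Theorem 6.** *Every history-deterministic TELA for $\Psi_{k,d}$ has at least $(k+1)^d$ states.*

*Proof.* For $1\le j\le k$, let $M_j$ consist of the words $z$ of length $2d$ such that:

- no $c_i$ with $i\ge j$ occurs in $z$,
- no $a_i$ occurs in the second half of $z$, and
- $b\in z[t+d]$ whenever $z[t]$ contains some $a_i$ with $i\ge j$.

These sets are nested. In an $M_j$-full word, $c_i$ recurs iff $i<j$. On such words $\Psi_{k,d}$ is equivalent to $\mathbf{FG}(\bigwedge_{i\ge j}\neg a_i\vee\mathbf X^db)$. Hence $M_j$ is safe.

Let $P=\{\emptyset,\{a_1\},\dots,\{a_k\}\}^d$. For each $p\in P$ we have $p\{b\}^d\in M_1$. Two distinct members can be named so that, for some $t$ and $j$, we have $p[t]=\{a_j\}$ while $p'[t]$ contains no $a_i$ with $i\ge j$. Let $s$ be $\{b\}^d$ with position $t$ changed to $\emptyset$. Then $p's\in M_j$ and $ps$ is fatal for $M_j$. Lemma 6 applies. ∎

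### 4.3 Until and Release

The last row adapts the usual encoding of families of sets, as in [10], to a prefix-independent language. Let $\eta_j$ be $\neg e\,\mathbf U\,(e\wedge b_j)$ for all $j$, or $e\,\mathbf R\,(\neg e\vee b_j)$ for all $j$. If $e$ occurs later, both versions say that its next occurrence carries $b_j$. Put
$$\Upsilon_k=\mathbf{FG}\Big(e\vee\bigvee_{j=1}^k(a_j\wedge\eta_j)\Big),$$
a formula of length $8k+3$.

**Theorem 7.** *Every history-deterministic TELA for either version of $\Upsilon_k$ has at least $2^{\binom{k}{\lceil k/2\rceil}}$ states.*

*Proof.* We use a single set $M$. A block is a word $A_1\dots A_mE$ with $m\ge0$, where $A_i\subseteq\{a_1,\dots,a_k\}$, $e\in E\subseteq\{e,b_1,\dots,b_k\}$, and each $A_i$ contains some $a_j$ with $b_j\in E$. This set is safe.

For each family of $\lceil k/2\rceil$-element subsets of $\{a_1,\dots,a_k\}$, put one word listing the family into $P$. Each such word extends to a block by the letter $\{e,b_1,\dots,b_k\}$. Suppose $p$ lists $A$ and $p'$ does not. Let $s$ be the letter $\{e\}\cup\{b_j:a_j\notin A\}$. Every set listed by $p'$ has an element outside $A$, so $p's\in M$. The word $ps$ is fatal, because the body of $\Upsilon_k$ fails at the position of $A$. Lemma 6 applies. ∎

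### 4.4 Proof of Theorem 1

**No $\mathbf X$, $\mathbf U$ or $\mathbf R$.** This is the one-state construction of [14].

**$\{\mathbf X\}$ and $\{\mathbf G,\mathbf X\}$.** If $\psi$ has no binary connective, then $\mathbf{FG}\psi$ is equivalent to $\mathbf{FG}\ell$ for a literal or constant $\ell$, and one state suffices. Otherwise the outer $\mathbf F$ and $\mathbf G$, one connective and two leaves are not counted by $x+g$. Theorem 2 then gives at most $2^{n-5}$ states. For $n\ge6$, Theorem 5 gives the matching bound for $\Phi_{1,n-5}=\mathbf{FG}(\neg a_1\vee\mathbf X^{n-5}b_1)$. For $n=5$ it is trivial.

**$\{\mathbf F,\mathbf X\}$.** Let $N=n/\ln n$, with $n$ large. Theorem 6 with $k=\lceil N\rceil$ and $d=n-5k-3$ gives at least $N^nn^{-5k-3}=N^n2^{-O(n)}$ states.

For the upper bound, first simplify $\psi$ exhaustively by $\mathbf F\mathbf X^i\mathbf F\chi\equiv\mathbf X^i\mathbf F\chi$. Below each $\mathbf F$ of $\psi$, the first node other than $\mathbf X$ is now a connective or a leaf. These nodes are distinct, so $x+2f\le n$. Theorem 3 gives at most $2^n(f+2)^{n-f}$ states.

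If $f+2\le N$, this is at most $(2N)^n$. Otherwise write $f+2=\lambda N$ with $\lambda>1$. Then $f\ge\lambda N/2$ and $\ln(f+2)\ge\frac12\ln n$, so
$$(f+2)^{n-f}\le(\lambda e^{-\lambda/4}N)^n\le(2N)^n.$$
In both cases $(4N)^n$ states suffice.

**$\{\mathbf F,\mathbf G,\mathbf X\}$.** Use Theorem 4, and Theorem 5 with $k=\lfloor n/32\rfloor$ and $d=\lfloor n/2\rfloor$.

**$\mathbf U$ or $\mathbf R$.** Use the general translation from Section 2.3, and Theorem 7 with $k=\lfloor(n-3)/8\rfloor$. ∎

### 4.5 Shared Subformulas

Theorems 2 and 3 count occurrences of operators. If equal subformulas are counted only once, the three middle rows of the table coincide.

**Theorem 8.** *Let $\{\mathbf X\}\subseteq\mathcal X\subseteq\{\mathbf F,\mathbf G,\mathbf X\}$. For formulas $\mathbf{FG}\psi$ with $\psi\in LTL(\mathcal X)$ and at most $n$ distinct subformulas, the worst-case number of states of a deterministic TELA is $2^{\Theta(n^2)}$.*

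*Proof.* The buffer gives the upper bound, since there are at most $n$ propositions and the $\mathbf X$-depth is at most $n$. For the lower bound, let $d\ge2$ and consider
$$\mathbf{FG}\Big(e\vee\bigvee_{i=0}^{d-1}(a_i\wedge\mathbf X^{d+i}b)\Big),$$
which has $O(d)$ distinct subformulas. Let $P$ consist of the $2^{d(d-2)}$ words of length $d$ whose letters are subsets of $\{a_0,\dots,a_{d-1}\}$ containing $a_0$ and $a_{d-1}$. Put $I_t(p)=\{t+d+i:a_i\in p[t]\}$.

A block is a word $ps$ with $p\in P$ and $s\in\{\{e\},\{e,b\}\}^{2d-1}$, in which $b$ holds somewhere in $I_t(p)$ for each $t<d$. The set of blocks is safe, and every $p\in P$ is a prefix of a block.

Name two distinct members of $P$ so that $p'[t]\not\subseteq p[t]$ for some $t$. Choose $s$ so that, in the second part of $ps$, the proposition $b$ fails exactly on $I_t(p)$. Then $ps$ is fatal. The set $I_t(p')$ is not contained in $I_t(p)$. For $t'\ne t$, neither is $I_{t'}(p')$, because one of its elements $t'+d$ and $t'+2d-1$ lies outside $[t+d,t+2d-1]$. So $p's$ is a block, and Lemma 6 applies. ∎

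## 5 Succinctness

By Theorem 1, Emerson-Lei acceptance does not change the worst-case order of growth once $\mathbf X$ is present. For individual formulas it can remove almost all states. Let $\Pi_{k,d}$ be $\Phi_{k,d}$ with each $b_j$ replaced by $a_j$.

**Theorem 9.** *$\Pi_{k,d}$ has a deterministic TELA with $d$ states and an acceptance condition of size $O(kd)$. Every history-deterministic Streett or parity automaton for it has at least $(2^d/d)^k$ states.*

*Proof.* The formula $\mathbf{FG}(\neg a_j\vee\mathbf X^da_j)$ says that $a_j$ is eventually monotone on each residue class modulo $d$. Equivalently, it is eventually constant on each class. So $\Pi_{k,d}$ says that the track of $a_{\mathrm{sel}(w)}$ eventually has period $d$.

Let the automaton count modulo $d$. Write $(t,\ell)$ for the set of transitions from state $t$ whose letter satisfies $\ell$, and $c_j$ for the set of transitions whose letter contains $c_j$. The acceptance condition is $\alpha_k$, where
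$$\beta_j=\bigwedge_{t<d}\big(\mathit{Fin}(t,a_j)\vee\mathit{Fin}(t,\neg a_j)\big),$$
$$\alpha_1=\beta_1,\qquad\alpha_j=(\mathit{Inf}(c_j)\wedge\beta_j)\vee(\mathit{Fin}(c_j)\wedge\alpha_{j-1}).$$

For the lower bound, let $p$ be a word of length $d$ over subsets of $\{a_1,\dots,a_k\}$. Let $M_j^p$ consist of the words obtained by adding propositions from $\{c_2,\dots,c_j\}$ to the letters of $p$. These sets are nested and safe. Lemma 5 gives accepting loops $T^p_1,\dots,T^p_k$ and a state $q^p$ from which $p$ can be read inside each of them.

Suppose $q^p=q^{p'}$. Streett conditions, which include parity conditions, are closed under unions of accepting sets. So $T_j^p\cup T_j^{p'}$ is an accepting loop for every $j$. It yields an accepted word $w$ with $\mathrm{sel}(w)=j$ in which both $p$ and $p'$ occur infinitely often. The $a_j$-track of $w$ eventually has period $d$, so the $a_j$-track of $p'$ is a rotation of that of $p$. As this holds for all $j$, at most $d^k$ of the $2^{kd}$ words share a state. ∎

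For $k=d$ the formula has length $n=\Theta(d)$, and the gap is $O(n)$ against $2^{\Omega(n^2)}$ states. By Theorem 4, no fairness formula has a larger gap, up to the constant in the exponent.

Finally, we return to the history benchmark of [14],
$$\varphi_{\mathcal H,m}=\bigvee_{i=0}^m\mathbf{FG}(\ell_i\vee\mathbf X^ib),$$
where $\ell_i=a$ for even $i$ and $\ell_i=\neg a$ for odd $i$. The reported automata have $2^m$ states for $m\le7$.

**Theorem 10.** *For every $m$, the minimal deterministic TELA for $\varphi_{\mathcal H,m}$ has exactly $2^m$ states.*

*Proof.* Storing the last $m$ values of $a$ suffices. For the lower bound let $m\ge1$, and let $o$ be the letter satisfying $\ell_m$ and $b$. For $i<m$, choose a word $z_i$ of length $i+1$ that violates $\ell_i\vee\mathbf X^ib$. Put $y=z_0o^m\cdots z_{m-1}o^m$.

A block is a word $yz$ with $|z|=2m$, where $\ell_m$ holds throughout the second half of $z$, and $b\in z[t+m]$ whenever $z[t]$ falsifies $\ell_m$. Every position of $z_i$ is followed $m$ steps later by $o$. So concatenations of blocks satisfy $\mathbf G(\ell_m\vee\mathbf X^mb)$, and the set of blocks is safe.

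Let $P=\{yp:p\in\{\emptyset,\{a\}\}^m\}$. Each member extends to a block by $o^m$. Name two distinct members $yp,yp'$ so that $p[t]$ falsifies $\ell_m$ and $p'[t]$ satisfies it. Let $s$ be $o^m$ with $b$ removed at position $t$. Then $yp's$ is a block. The word $yps$ contains a violation of the body of every disjunct, and so is fatal. Lemma 6 applies. ∎

## 6 Conclusion

We determined the worst-case number of states of deterministic Emerson-Lei automata for $\mathbf{FG}\psi$, for every choice of operators in $\psi$ among $\mathbf F,\mathbf G,\mathbf X,\mathbf U,\mathbf R$. Measured by formula length, a dynamic history improves on the buffer when at most one of $\mathbf F$ and $\mathbf G$ is nested. When both are nested, no acceptance condition removes the quadratic exponent. Adding $\mathbf U$ or $\mathbf R$ brings back the double exponential of full LTL.

The constants in the last three rows of Theorem 1 remain open. Theorem 9 also shows that some formulas admit far smaller automata than the buffer provides, and it would be useful to recognise such formulas during translation.
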